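# Scale-wise Variance Minimization under Arbitrary Memory: Uniformly Valid Inference for Non-Gaussian Gyroscope Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual gyroscope can be built from $p$ sensors by taking the linear combination with the smallest weighted wavelet variance over $J$ levels. Zhang, Cucci, Molinari and Guerrier showed that a bootstrap interval for the optimal coefficients attains its level as the signal length $T$ grows, with $p$, $J$ and a short-memory error process held fixed. We construct an interval whose coverage is bounded from below in finite samples, uniformly over $p$, $J$ and all linear error processes with bounded innovation moments. The innovations need not be Gaussian, and nothing is assumed about the memory. For the usual sensor noise spectra, the interval has the oracle length at large scales whenever $p^22^J=o(T)$, and this growth condition is sharp for the estimator. At fixed scales, an excess kurtosis bound $\kappa$ adds a term of order $\kappa/T$ to the squared length, and we prove that such a term is unavoidable. With $\kappa=0$, the interval recovers the original coverage theorem under its original conditions.

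**Index Terms.** Virtual gyroscopes, wavelet variance, uniform coverage, long memory, sensor fusion.

## I. Introduction

Arrays of low-cost gyroscopes can be far more precise than their individual components, provided that the signals are combined well. Vaccaro and Zaki [2] derived such a combination for errors made of white noise and a random walk. Zhang et al. [1] removed the parametric model. Their Scale-wise Variance Optimization (SVO) minimizes a weighted sum of the Wavelet Variances (WV) of the combined signal. They proved that the estimated coefficients are asymptotically normal, and their main inferential result [1, Theorem 3] gives asymptotically exact block bootstrap intervals.

That theorem concerns one fixed short-memory process, a fixed array and a fixed number of levels. In calibration, however, neither the correlation times nor the scales of interest need be small compared with the recording. The user cannot tell from the theorem whether a given recording is long enough.

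Several results relax the fixed-scale or fixed-dimension setting. Wavelet covariances are asymptotically normal at diverging scales for linear processes of fixed dimension with power-law spectra [3], [4]. Their eigenvalues have been studied in high dimension [5]. Gaussian approximations are also available for covariance and precision matrices of long-range dependent Gaussian linear processes [6]. All these results restrict the memory. For independent data, intervals can be both valid in finite samples and asymptotically exact [7], [8], although some tail restriction is necessary [9]. Under weakly restricted dependence, standard robust tests can fail badly [10].

This work shows that SVO inference needs no restriction on the memory, even for non-Gaussian errors. We prove the following.

1. One interval has coverage at least $1-\alpha-CK^{-1/10}$ for every square-summable filter and every innovation dimension. Here $K$ is a number of blocks and $C$ depends only on a moment bound (Theorem 1).
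2. For the usual sensor spectra it is equivalent to the oracle normal interval at large scales, as soon as $p^22^J=o(T)$ (Theorem 2).
3. It remains asymptotically valid for the nonlinear processes of [1], and is exact for them when its kurtosis allowance is zero (Theorem 3).
4. Neither the allowance at fixed scales nor the condition $p^22^J=o(T)$ can be removed (Theorems 4 and 5).

Section II defines the interval and Section III studies its properties. Section IV gives the lower bounds and Section V concludes. The lemmas are proved in the Appendix.

## II. Confidence Intervals for the Optimal Combination

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

Let $X_1,\dots,X_T\in\mathbb R^p$ be the signals, with $p\ge2$. Wavelet filters of lengths $L_1\le\dots\le L_J\le T/2$ produce centered, jointly stationary coefficients $W_{j,t}\in\mathbb R^p$. As in [1], we index the observed ones by $t=1,\dots,M_j$, where $M_j=T-L_j+1$. Given weights $\omega_j\ge0$ with sum one, put
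$$A_j=\operatorname{var}(W_{j,t}),\qquad A_0=\sum_j\omega_jA_j,\qquad \widehat A=\sum_j\frac{\omega_j}{M_j}\sum_{t\le M_j}W_{j,t}W_{j,t}^\top .$$
We assume that $A_0$ is positive definite. Fix a vector $a$ not proportional to $\mathbf 1$, and define
$$c(A)=\frac{A^{-1}\mathbf 1}{\mathbf 1^\top A^{-1}\mathbf 1},\qquad b(A)=A^{-1}\{a-(a^\top c(A))\mathbf 1\},\qquad S(A)^2=(b^\top Ab)(c^\top Ac).$$
Let $c_0,b_0,S_0$ be their values at $A_0$. The target is $a^\top c_0$, for example one optimal coefficient, and the SVO estimator is $\hat c=c(\widehat A)$. Let $z$ be the $(1-\alpha/2)$-quantile of the standard normal law. The *oracle interval* is
$$a^\top\hat c\pm z\sigma_0,\qquad \sigma_0^2=\operatorname{var}(b_0^\top\widehat Ac_0).$$
We denote by $\sigma_g$ the value of $\sigma_0$ for the Gaussian process with the same covariances.

Our interval takes two inputs: a number $\kappa\ge0$ and an integer $K\ge2$ with $(K+1)^2\le T/2$. Set
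$$n_j=\Big\lfloor \frac{M_j}{K+1}\Big\rfloor,\quad N_j=Kn_j,\quad N=N_J,\quad m=\Big\lfloor \frac{n_J}{K+1}\Big\rfloor,\quad \delta=K^{-1/10}.$$
Then $N\ge\max(T/6,K^2)$ and $T/m\le9K^2$. Let $\widetilde A$ be $\widehat A$ with $N_j$ in place of $M_j$, and let $\tilde c,\tilde b,\widetilde S$ be the values at $\widetilde A$. The remaining coefficients leave room for time shifts.

Split $\{1,\dots,N_j\}$ into $K$ consecutive blocks $\mathcal B_{j,k}$ of length $n_j$. For $u,v\in\mathbb R^p$ and $0\le h\le(K+1)m$, define $y(h)=y(h;u,v)\in\mathbb R^K$ by
$$y_k(h)=\sum_j\frac{\omega_j}{2N_j}\sum_{t\in\mathcal B_{j,k}}u^\top\big(W_{j,t}W_{j,t+h}^\top+W_{j,t+h}W_{j,t}^\top\big)v .$$
Let $y^c(h)$ be $y(h)$ minus the average of its coordinates. With $\mathcal H_i=\{im+1,\dots,(i+1)m\}$, put
$$P=\frac1K\sum_{i=1}^K\Big\{\frac2m\sum_{h\in\mathcal H_i}\Big(\sum_ky_k(h)\Big)^2\Big\}^{1/2},\qquad D=|y^c(0)|,\qquad Q=\Big\{\frac2m\sum_{h\in\mathcal H_1}|y^c(h)|^2\Big\}^{1/2}.$$
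Let $\widetilde P,\widetilde D,\widetilde Q$ be their values at $(u,v)=(\tilde b,\tilde c)$.

The statistic $P$ estimates an upper bound on the Gaussian standard error, whatever the spectrum. The difference $D^2-Q^2$ measures the fourth-cumulant contribution visible within blocks. With $\operatorname{soft}(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$, our variance estimator is
$$\hat\sigma^2=\Big[\widetilde P^2+\frac{\kappa+\delta}{N}\widetilde S^2+\operatorname{soft}\Big(\widetilde D^2-\widetilde Q^2;\ \frac{\kappa+\delta}{N}\widetilde S^2+\delta\hat\ell\widetilde S^2\Big)\Big]_+ .$$
Here $\hat\ell$ is the *spectral leverage*
$$\hat\ell=\sum_j\frac{\omega_j}{N_j}\max_{\lambda\in(\pi/M_j)\mathbb Z}d_j(\lambda)^*\widetilde A^{-1}d_j(\lambda),\qquad d_j(\lambda)=M_j^{-1/2}\sum_{t\le M_j}W_{j,t}e^{-\mathrm it\lambda}.$$
The proposed interval is
$$I=a^\top\tilde c\pm\Delta,\qquad \Delta=z\hat\sigma+(1+z)K^3\widetilde S\hat\ell. \tag{1}$$
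We set $\Delta=\infty$ if $\widetilde A$ is singular or $p\hat\ell>K^{-7}$. Thus the data decide whether the recording is long enough.

*Remark 1:* Using shifted products as replicates is related to orthogonal samples [11], which shift frequencies, and to shift tests [12]. The combination $P^2+D^2-Q^2$ follows the pattern of two-way clustering [13], and $\hat\ell$ is a spectral analogue of Huber's leverage [14]. Returning the whole line for uninformative samples is also a feature of [8].

## III. Statistical Properties

The coverage bound uses a single condition, with parameters $\kappa$ and $\nu$.

**(L)** We have $W_{j,t}=G_{j,t}+\sum_{s\in\mathbb Z}\Psi_{j,t-s}\epsilon_s$ with $\sum_k\|\Psi_{j,k}\|_F^2<\infty$. The $\epsilon_s$ are i.i.d. centered vectors of any finite dimension with identity covariance. The process $(G_{j,t})$ is centered, jointly stationary, Gaussian and independent of them. For every unit vector $\theta$,
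$$|\mathbb E(\theta^\top\epsilon_0)^4-3|\le\kappa,\qquad \|\theta^\top\epsilon_0\|_6\le\nu .$$

The filters may be noncausal and non-summable, and the spectrum of $G$ may be singular. The coordinates of $\epsilon_s$ may be discrete and mutually dependent. Random walks in $X_t$ are allowed because the wavelet filters difference the signal.

Constants $C$ depend only on $\nu$ unless stated otherwise. We put $\kappa_0=\min(\kappa,\nu^4+3)$.

The construction is unchanged if $W$, $\mathbf 1$ and $a$ are all multiplied by $A_0^{-1/2}$, and it is homogeneous in $\mathbf 1$ and in $a$. In the lemmas and proofs of this section and in the Appendix, we therefore take
$$A_0=I_p,\qquad |b_0|=|c_0|=S_0=1.$$

Let $E=\widetilde A-I_p$. For $w\perp\mathbf 1$ we have $w^\top\widetilde A(\tilde c-c_0)=-w^\top Ec_0$ and $w^\top\widetilde A(\tilde b-b_0)=-w^\top Eb_0$. The vectors $b_0$, $\tilde c-c_0$ and $\tilde b-b_0$ are all orthogonal to $\mathbf 1$. Hence, if $\|E\|\le1/2$,
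$$|\tilde c-c_0|\le2|Ec_0|,\quad |\tilde b-b_0|\le2|Eb_0|,\quad |a^\top(\tilde c-c_0)+b_0^\top Ec_0|\le2|Eb_0||Ec_0|. \tag{2}$$
The same holds for $\widehat A$ and $\hat c$.

Define the population leverage
$$\ell=\sum_j\frac{\omega_j}{N_j}\|\Gamma_j\|,\qquad \Gamma_j=\big(\mathbb E\,W_{j,t}^\top W_{j,t'}\big)_{t,t'\le M_j}.$$
Bounding $\|\Gamma_j\|$ below by a diagonal entry gives $\ell\ge p/T$. Let $\ell^\circ$ be $\hat\ell$ with $A_0$ in place of $\widetilde A$. The first lemma shows that strong memory is unlikely to go unnoticed.

**Lemma 1:** *Under (L), $\Pr(\ell^\circ<\delta^2\ell)\le C\delta$.*

Let $\tilde\sigma$ be the standard deviation of $b_0^\top Ec_0$, and let $\varsigma$ be its value for the Gaussian process with the same covariances. Put
$$\mu_h(u,v)=\mathbb E\sum_ky_k(h;u,v),\qquad \bar\mu=\sqrt2\max_{m<h\le(K+1)m}|\mu_h(b_0,c_0)|,$$
$$\mathcal E=K^2\ell+\ell^{1/3}\varsigma^{2/3}+N^{-2/3}.$$

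**Lemma 2:** *Assume (L), and let $e_1,\dots,e_p$ be the standard basis.*

*(a) For unit $v$, $\mathbb E|Ev|^2\le C\ell$ and $\sum_l\mathbb E\{(P+D+Q)(e_l,v)\}^2\le CK^2\ell$.*

*(b) We have $|\tilde\sigma^2-\varsigma^2|\le\kappa_0/N$. On a possibly larger space, there is a standard normal $Z$ with $\mathbb E|b_0^\top Ec_0-\tilde\sigma Z|\le C\mathcal E$.*

*(c) At $(b_0,c_0)$, $\mathbb E\operatorname{dist}(P,[\varsigma,\varsigma+\bar\mu])\le C\mathcal E$.*

*(d) If $\ell\le K^{-6}$, there are $\tau_1,\tau_2\in[0,C\sqrt\ell]$ with $|\tau_1^2-\tau_2^2|\le\kappa_0/N$ such that, at $(b_0,c_0)$,*
$$\mathbb E|D-\tau_1|+\mathbb E|Q-\tau_2|\le C\sqrt{\ell/K}.$$

*Part (b) and the first bound in (a) also hold with $(\widehat A,\sigma_0,\sigma_g)$ in place of $(\widetilde A,\tilde\sigma,\varsigma)$.*

We can now state the main result.

**Theorem 1:** *There is a constant $C$, depending only on $\nu$, such that for all $T,p,J,\omega,a,\alpha,K$ as above and every process satisfying (L),*
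$$\Pr(a^\top c_0\in I)\ge1-\alpha-CK^{-1/10}.$$

*Proof:* We may assume that $K$ exceeds any given constant depending on $\nu$. By Lemmas 1 and 2(a) and Markov's inequality, with probability at least $1-C\delta$,
$$\ell^\circ\ge\delta^2\ell,\qquad \|E\|_F^2\le p\ell/\delta. \tag{3}$$
On this event, either $\widetilde A$ is singular or
$$p\hat\ell\ge\frac{\delta^2p\ell}{1+\sqrt{p\ell/\delta}}.$$
The right side increases with $p\ell$. If $p\ell>K^{-6}$, it exceeds $K^{-7}$, so $I=\mathbb R$ and the theorem holds.

Suppose now that $p\ell\le K^{-6}$. On (3) we have $\|E\|\le K^{-2}$ and $\hat\ell\ge\delta^2\ell/2$, and (2) gives $|\widetilde S-1|\le CK^{-2}$. Each further use of Markov's inequality below discards probability at most $C\delta$.

We first replace $(\tilde b,\tilde c)$ by $(b_0,c_0)$. Each of $P,D,Q$ is a seminorm of an array that is symmetric and bilinear in $(u,v)$. Write $\mathcal N=P+D+Q$, $\beta=\tilde b-b_0$ and $\gamma=\tilde c-c_0$. The total change in the three statistics is at most
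$$\mathcal N(\beta,c_0)+\mathcal N(b_0,\gamma)+\mathcal N(\beta,\gamma).$$
By (2) and Lemma 2(a), we may assume that $|Eb_0|$, $|Ec_0|$, $|\beta|$ and $|\gamma|$ are at most $2\sqrt{\ell/\delta}$. Expanding in the basis $(e_l)$, the Cauchy–Schwarz inequality and Lemma 2(a) bound the change by
$$C\sqrt{\ell/\delta}\sqrt{K^2\ell/\delta}+C(\ell/\delta)\sqrt{pK^2\ell/\delta}\le CK\ell/\delta. \tag{4}$$

By (4) and Lemma 2(d), $|\widetilde D-\tau_1|+|\widetilde Q-\tau_2|\le C\delta^4\sqrt\ell$. Hence
$$|\widetilde D^2-\widetilde Q^2|\le\kappa_0/N+C\delta^4\ell .$$
The threshold in $\hat\sigma^2$ is at least $\kappa_0/N+\delta^3\ell/4$, so the soft-thresholded term vanishes.

Put $\bar\sigma^2=\varsigma^2+(\kappa+\delta)/N$ and $\mathcal R=\delta\bar\sigma+K^2\ell/\delta$. Young's inequality gives $\ell^{1/3}\varsigma^{2/3}/\delta\le\delta\varsigma+\delta^{-5}\ell$, and $N\ge K^2$ gives $N^{-2/3}/\delta\le\delta\bar\sigma$. Thus $\mathcal E/\delta\le C\mathcal R$. From (2), (4) and Lemma 2(b), (c), with probability at least $1-C\delta$,
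$$\bar\sigma-C\mathcal R\le\hat\sigma\le\bar\sigma+\bar\mu+C\mathcal R,\qquad |a^\top(\tilde c-c_0)|\le\bar\sigma|Z|+C\mathcal R. \tag{5}$$

Since $K^3\widetilde S\hat\ell\ge K^3\delta^2\ell/4$ and $K\delta^3=K^{7/10}$, the last term of (1) absorbs the multiples of $K^2\ell/\delta$ in (5). The interval therefore covers whenever $|Z|\le z(1-C\delta)-C\delta$. This event has probability at least $1-\alpha-C\delta$, uniformly in $z$. ∎

*Remark 2:* Running the procedure at level $\alpha-CK^{-1/10}$, and returning $\mathbb R$ if this is not positive, gives coverage at least $1-\alpha$ at every sample size.

We next study the length of $I$. In Theorems 2 and 3, $\alpha$ and $\kappa$ are fixed and
$$K=2+\big\lfloor\{T/(p^2L_J)\}^{1/13}\big\rfloor .$$
The following condition is used only for the length.

**(R)** The filters are Haar, so $L_j=2^j$. The signal has stationary increments and a generalized spectral density $f$ that is $C^1$ on $(0,\pi]$. There are a positive definite matrix $R$ and a positive function $g$, with $g(\lambda)$ nonincreasing and $\lambda^2g(\lambda)$ nondecreasing, such that
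$$\Lambda^{-1}gR\preceq f\preceq\Lambda gR,\qquad -\Lambda gR\preceq\lambda f'\preceq\Lambda gR .$$

Condition (R) covers sums of independent white noises, flicker noises, random walks and AR(1) processes whose innovation covariances are comparable up to scale. The autoregressive coefficients may be anywhere in $[0,1)$. Indeed, each scalar spectrum $g_i$ has the two monotonicity properties, which imply $|\lambda g_i'|\le2g_i$, and one takes $g=\sum g_i$. Both simulation models of [1] are of this form.

Let $w_j=\omega_j\operatorname{tr}(A_0^{-1}A_j)/p$ be the share of level $j$, and define the *effective scale* $\bar L=\sum_j2^jw_j^2$. Since $\sum w_j=1$, we have $1\le\bar L\le2^J$.

**Lemma 3:** *Under (L) and (R), with constants depending on $\nu$ and $\Lambda$,*
$$\sigma_g^2\asymp\bar L/T,\qquad \operatorname{var}\{b_0^\top(\widehat A-\widetilde A)c_0\}\le C\sigma_g^2/K .$$
*If also $\zeta:=p(2^J/T)^{1/2}\le1$, then*
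$$\ell\le C\zeta\sigma_g,\qquad \mathbb E\ell^\circ\le C\sqrt\zeta\,\sigma_g,\qquad \bar\mu\le CK^2\sqrt\zeta\,\sigma_g .$$

**Theorem 2:** *Let the process, $p$, $J$, $\omega$ and $a$ vary with $T$, subject to (L) and (R) with fixed $\kappa,\nu,\Lambda$. Suppose that $p^22^J/T\to0$. Then*
$$a^\top(\tilde c-\hat c)=o_{\rm p}(\sigma_g),\qquad \Delta=z\big(\sigma_g^2+\kappa S_0^2/T\big)^{1/2}\{1+o_{\rm p}(1)\}.$$
*If moreover $\bar L\to\infty$ or $\kappa=0$, then*
$$\frac{a^\top(\hat c-c_0)}{\sigma_0}\overset D\to\mathcal N(0,1),\qquad \frac{\Delta}{z\sigma_0}\overset P\to1,\qquad \Pr(a^\top c_0\in I)\to1-\alpha .$$

*Proof:* Here $\zeta\asymp K^{-13/2}$ and $p\sigma_g\le C\zeta$. Lemma 3 gives $p\ell=O(K^{-13})$, so (5) applies and $\hat\ell\le2\ell^\circ$ with probability tending to one. It follows that $p\hat\ell=O_{\rm p}(K^{-39/4})$, so $I$ is bounded with probability tending to one.

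By Lemma 3, $K^3\hat\ell$, $\bar\mu$ and $\mathcal R$ are all $o_{\rm p}(\sigma_g)$. Its variance bound, applied to the Gaussian process, gives $\varsigma/\sigma_g\to1$. Since $N/T\to1$, (5) yields the formula for $\Delta$. The same variance bound, together with (2) and Lemma 2(a), gives $a^\top(\tilde c-\hat c)=o_{\rm p}(\sigma_g)$.

If $\bar L\to\infty$ or $\kappa=0$, then $\kappa/T=o(\sigma_g^2)$, so Lemma 2(b) gives $\sigma_0/\sigma_g\to1$. As $\mathcal E=o(\sigma_g)$, asymptotic normality follows from Lemma 2(b) and (2). ∎

*Remark 3:* The bootstrap interval of [1] can fail in this range. Take Gaussian white noise, fixed $p$, $\omega_J=1$, $2^J=o(T)$ and block length $l=o(2^J)$. Its squared standard error is an average of squared bootstrap means of $Y_t=(b(\widehat A)^\top W_{J,t})(\hat c^\top W_{J,t})$. Since $\sum Y_t=0$, Cauchy–Schwarz bounds both the bootstrap variance and the squared bootstrap bias by $ClT^{-2}\sum Y_t^2=O_{\rm p}(l/T)$. But $\sigma_0^2\asymp2^J/T$, so the coverage tends to zero.

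We now return to the conditions of [1], which allow nonlinear processes. We collect their Conditions (C1)–(C3) as follows.

**(C)** Each $W_{j,t}$ is a fixed function of $(\dots,\epsilon_{t-1},\epsilon_t)$, for i.i.d. $\epsilon_t$, and has finite fourth moments. Moreover $\sum_{t\ge0}\|W_{j,t}-W_{j,t}^*\|_4<\infty$, where the star indicates that $\epsilon_0$ is replaced by an independent copy.

Let $\Sigma$ be the asymptotic covariance matrix of $\sqrt T(\hat c-c_0)$ from [1, Theorem 2].

**Lemma 4:** *Under (C), with the process, $p$, $J$, $\omega$ and $a$ fixed,*
$$\widetilde A-\widehat A=o_{\rm p}(T^{-1/2}),\quad \hat\ell=O_{\rm p}\Big(\frac{\log T}T\Big),\quad T\widetilde D^2\overset P\to a^\top\Sigma a,\quad T(\widetilde P^2-\widetilde Q^2)\overset P\to0 .$$

**Theorem 3:** *In the setting of Lemma 4, $a^\top(\tilde c-\hat c)=o_{\rm p}(T^{-1/2})$ and*
$$a^\top\Sigma a-o_{\rm p}(1)\le T\Delta^2/z^2\le a^\top\Sigma a+2\kappa S_0^2+o_{\rm p}(1).$$
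*If $a^\top\Sigma a>0$, the asymptotic coverage is at least $1-\alpha$. It equals $1-\alpha$ when the input is $\kappa=0$, whatever the true kurtosis.*

*Proof:* The first claim follows because $c(\cdot)$ is smooth at $A_0$. By Lemma 4, $K^7\hat\ell$ and $\sqrt TK^3\hat\ell$ tend to zero in probability, and $T$ times the threshold tends to $\kappa S_0^2$. The bounds on $\Delta$ follow from $|\operatorname{soft}(x;\theta)-x|\le\theta$. The coverage statements then follow from the asymptotic normality of $\hat c$. ∎

## IV. Lower Bounds

Theorem 2 leaves a term $\kappa S_0^2/T$ at fixed scales. One might hope to remove it by estimating the kurtosis. This is impossible, even when the data are Gaussian white noise.

**Theorem 4:** *Fix Haar filters, $J$, $\omega$, $\kappa>0$ and $\nu\ge2$. Let $p=2$ and $a=(1,0)^\top$, and let $\Pr_0$ be the law of standard Gaussian white noise. Suppose that intervals $I_T$ and a constant $x$ satisfy*
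$$\liminf_{T}\ \inf_{\rm (L)}\ \Pr(c_{0,1}\in I_T)\ge1-\alpha,\qquad {\Pr}_0\big(I_T\subset[\hat c_1\pm xT^{-1/2}]\big)\to1 .$$
*Then $x^2\ge z^2\{\Sigma_{11}+\min(\kappa,3)S_0^2/3\}$.*

For $\kappa\le3$, the added term in Theorem 2 is thus optimal within a factor of three among intervals centered at the SVO estimator.

*Proof:* We may assume that $\kappa\le3$. Fix $\eta\in(0,1)$ and put $n=\lfloor\eta T\rfloor$. Let $v_s=\pm\sqrt{\kappa/3}$ have independent fair signs. Given these, let $\epsilon_s\in\mathbb R^{2n}$ be independent, with independent coordinates
$$\epsilon_{s,1,k}\sim\mathcal N(0,1+v_s),\qquad \epsilon_{s,2,k}\sim\mathcal N(0,1-v_s),\qquad k\le n.$$
Every unit projection of $\epsilon_s$ has excess kurtosis in $[0,\kappa]$ and sixth moment at most $60<2^6$. Hence the signal
$$X_{i,t}=n^{-1/2}\sum_{k=1}^n\epsilon_{t-k,i,k}$$
satisfies (L). It has the same covariances as white noise.

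Given $(v_s)$, the $X_{i,t}$ are independent Gaussian variables with variances $1\pm\bar v_t$, where $\bar v_t=n^{-1}\sum_{k\le n}v_{t-k}$. The second moment of the likelihood ratio gives, for every event $\mathcal A$,
$$\Pr(\mathcal A\mid v)^2\le{\Pr}_0(\mathcal A)\prod_{t\le T}(1-\bar v_t^2)^{-1}.$$
The product is bounded in probability, since $\mathbb E\sum\bar v_t^2\le T/n$ and $\mathbb E\sum\bar v_t^4\to0$. So the inclusion assumed for $I_T$ also holds with probability tending to one under the new law.

Here $A_0=\gamma I_2$ for some $\gamma>0$, $S_0=1/2$, and $b_0^\top\widehat Ac_0=(\widehat A_{11}-\widehat A_{22})/(4\gamma)$. The expected conditional variance of this form is at least $\sigma_g^2$, because $\mathbb E\bar v_t\bar v_{t'}\ge0$. Its conditional mean is $S_0\sum_s\pi_sv_s$, with $\pi_s\ge1/T$ for at least $T-n-2L_J$ indices. Therefore
$$\liminf T\sigma_0^2\ge\Sigma_{11}+(1-\eta)\kappa S_0^2/3 .$$

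Since $\ell=O(1/T)$, Lemma 2 with $K=2$ and (2) show that $(\hat c_1-c_{0,1})/\sigma_0$ is asymptotically standard normal under the new law. The assumed coverage forces $x^2\ge z^2\liminf T\sigma_0^2$. Letting $\eta\to0$ concludes the proof. ∎

The growth condition in Theorem 2 is also sharp, because the SVO estimator becomes biased at its boundary.

**Theorem 5:** *Suppose that $p\to\infty$ and $p^22^J/T$ has a finite positive limit. Let $\omega_J=1$ and $a=e_1$. There are Gaussian processes satisfying (R), with fixed $\Lambda$, for which the coverage of the oracle interval has limit superior below $1-\alpha$.*

*Proof:* Write $L=2^J$, $M=M_J$ and $r=L/M$, and let $H$ be the transfer function of level $J$. Put $\psi=|H|^2-\int|H|^4/\int|H|^2$. Let $Z_0,\dots,Z_{p-1}$ be independent standard Gaussian white noises. Let $U$ be $Z_0$ plus $Z_1$ filtered with transfer function $\psi$, and set
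$$X_t=U_t\mathbf 1+(Z_{1,t},\dots,Z_{p-1,t},0)^\top .$$

The Haar bounds in Appendix D give $|\psi|\le1$ and $|\lambda\psi'|\le C$, so (R) holds with $g=1$. Since $\int|H|^2\psi=0$, we have $c_0=e_p$. The same bounds show that $|H|^2$ takes separated positive values on $[1/L,1.1/L]$ and $[1.9/L,2/L]$. Hence
$$\int|H|^4\psi=\int|H|^2\psi^2\asymp1/L. \tag{6}$$

Let $u,z_1,\dots,z_{p-1}\in\mathbb R^M$ be the wavelet coefficients of $U,Z_1,\dots,Z_{p-1}$, multiplied by $\sqrt r$. Then $V=\operatorname{var}(z_i)$ has trace one and norm at most $r$. Also $b_0^\top\widehat Ac_0=z_1^\top u$. Lemmas 3 and 5(b) show that $\sigma_0\asymp\sqrt r$ and that $z_1^\top u/\sigma_0$ is asymptotically standard normal.

Let $\Pi$ be the projection onto the columns of $\mathsf Z=(z_2,\dots,z_{p-1})$. Least squares gives
$$\hat c_1=-\frac{z_1^\top(I-\Pi)u}{z_1^\top(I-\Pi)z_1}.$$
For a unit vector $\theta$ and $\eta\le1$, Bernstein's inequality gives $\Pr(||\mathsf Z\theta|^2-1|>\eta)\le2e^{-\eta^2/(Cr)}$. Since $pr\to0$, a $1/4$-net of at most $9^p$ points shows that $\|\mathsf Z^\top\mathsf Z-I\|=o_{\rm p}(1)$. Both $|\mathsf Z^\top u|^2$ and $|\mathsf Z^\top z_1|^2$ are $O_{\rm p}(pr)$. The denominator therefore tends to one, and
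$$z_1^\top\Pi u=\sum_{i\ge2}(z_1^\top z_i)(z_i^\top u)+o_{\rm p}(pr).$$

Given $(z_1,u)$, the summands are independent, with mean $z_1^\top Vu$ and standard deviation $O_{\rm p}(r)$. The variance of $z_1^\top Vu$ is $O(r^3)$. As $V$ has bandwidth $L$, Parseval's identity and (6) give
$$\mathbb E\,z_1^\top Vu=r^2\Big\{\frac M{2\pi}\int|H|^4\psi+O(1)\Big\}\asymp r .$$
Thus $\hat c_1/\sigma_0$ is asymptotically a standard normal variable plus a deterministic shift of order $p\sqrt r\asymp1$. ∎

## V. Conclusions

Inference on the optimal virtual signal is possible without Gaussianity and without any knowledge of the memory of a linear error process. At large scales this robustness has no first-order cost for the usual sensor spectra. At fixed scales it has a cost governed by the kurtosis bound, and that cost cannot be avoided.

These results concern what is attainable. We have not optimized the exponents, evaluated the constant in Theorem 1 or run numerical experiments. The safeguards in (1) are conservative and would need calibration before use at common recording lengths.

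## Appendix

### A. Quadratic forms under Condition (L)

Let $\mathbb H$ be the closed span in $L^2$ of the coordinates of $G$ and $\epsilon$. Let $\Pi_s$ be the projection onto the span of the coordinates of $\epsilon_s$. A *form* is a finite sum $F=\sum_i(\xi_i\xi_i'-\mathbb E\xi_i\xi_i')$ with $\xi_i,\xi_i'\in\mathbb H$. Its *kernel* is the operator $B=\frac12\sum_i(\xi_i\otimes\xi_i'+\xi_i'\otimes\xi_i)$ on $\mathbb H$. Write $B_{[s]}=\Pi_sB\Pi_s$ and
$$F=F^o+F^d,\qquad F^d=\sum_s(\epsilon_s^\top B_{[s]}\epsilon_s-\operatorname{tr}B_{[s]}).$$
Parts of type $o$ are uncorrelated with parts of type $d$. The covariances of the former do not depend on the innovation law.

The fourth cumulant $k_4$ satisfies
$$12\operatorname{cum}(\xi,\xi,\xi',\xi')=k_4(\xi+\xi')+k_4(\xi-\xi')-2k_4(\xi)-2k_4(\xi'). \tag{7}$$
For two orthonormal projections of $\epsilon_s$, this bounds the mixed cumulant by $\kappa_0$ in absolute value. Diagonalizing each $B_{[s]}$ then gives
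$$\big|\operatorname{var}F-2\|B\|_F^2\big|\le\kappa_0\sum_s\|B_{[s]}\|_*^2. \tag{8}$$

For martingale differences and $r\ge2$, Burkholder's inequality gives $\|\sum\xi_s\|_r^2\le C_r\sum\|\xi_s\|_r^2$. Hence $\|\xi\|_6\le C\|\xi\|_2$ on $\mathbb H$. By Minkowski's inequality, the same holds for vectors with coordinates in $\mathbb H$.

Now $F^o$ is a Gaussian quadratic form plus a sum $\sum_s\epsilon_s^\top\xi_s$, where $\xi_s$ is linear in $G$ and the earlier innovations. Applying Burkholder's inequality again, and diagonalizing $B_{[s]}$, we obtain
$$\|F^o\|_4\le C\|B\|_F,\qquad \|\epsilon_s^\top B_{[s]}\epsilon_s-\operatorname{tr}B_{[s]}\|_3\le C\|B_{[s]}\|_*. \tag{9}$$

Define $\iota(B)^3=\sum_s(\|\Pi_sB\|_F^3+\|B_{[s]}\|_*^3)$. The next lemma uses the Lindeberg replacement method as in [15].

**Lemma 5:** *Let $F$ be a vector of $n$ forms whose kernels satisfy $\|B\|\le\rho$ and $\iota(B)\le\iota$. Let $\Omega$ be its covariance matrix and $\tau^2=\operatorname{tr}\Omega$.*

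*(a) $\mathbb E\big||F|-\tau\big|\le C\{\|\Omega\|^{1/2}+\sqrt n(\rho+\iota)\}$.*

*(b) If $n=1$, then $F$ can be coupled with a standard normal $Z$ so that $\mathbb E|F-\tau Z|\le C(\rho+\iota)$.*

*(c) Let $\xi$ be a vector with coordinates in $\mathbb H$ and $\mathbb E|\xi|^2=1$. Put $q_s=\mathbb E|\Pi_s\xi|^2$. Then, for $\eta>0$,*
$$\Pr(|\xi|\le\eta)\le C\eta+C\eta^{-1}\Big(\sum_sq_s^{3/2}\Big)^{1/3}.$$

*Proof:* The vector $F$ is affine in each $Y_s=(\epsilon_s,\epsilon_s\epsilon_s^\top-I)$ when the others are fixed. Replace the $Y_s$, one at a time, by independent Gaussian vectors with the same mean and covariance. The intermediate vectors converge in $L^2$ to a Gaussian polynomial $F^*$ with covariance $\Omega$.

At every stage, the part of a coordinate that involves $Y_s$ has $L^3$ norm at most $C(\|\Pi_sB\|_F+\|B_{[s]}\|_*)$, by the moment bounds above. By Minkowski's inequality, the third moments of the corresponding vectors sum over $s$ to at most $C(\sqrt n\iota)^3$.

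Let $\varphi$ be 1-Lipschitz, and let $\varphi_\eta$ be its Gaussian smoothing at scale $\eta$. The function $\varphi_\eta\{(|x|^2+\eta^2)^{1/2}\}$ is within $2\eta$ of $\varphi(|x|)$. Its third directional derivatives are at most $C\eta^{-2}$ in every dimension. At each replacement, the Taylor terms up to order two have equal expectations. Summing the remainders and optimizing $\eta$ gives
$$|\mathbb E\varphi(|F|)-\mathbb E\varphi(|F^*|)|\le C\sqrt n\,\iota. \tag{10}$$
For $n=1$, the same argument applies to $\varphi(F)$. For $\xi$, it gives the bound $C(\sum q_s^{3/2})^{1/3}$.

Each coordinate of $F^*$ has quadratic kernel $B-\sum_sB_{[s]}$. It can thus be written as
$$\sum_k\{\lambda_k(g_k^2-1)+\beta_kg_k\},\qquad |\lambda_k|\le2\rho,$$
with independent standard normal $g_k$. Its fourth cumulant is $48\sum\lambda_k^2(\lambda_k^2+\beta_k^2)$, which lies between zero and $C\rho^2$ times its variance. The same holds for sums and differences of two coordinates. By (7),
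$$\operatorname{var}|F^*|^2\le(2\|\Omega\|+Cn\rho^2)\tau^2.$$
Since $||F^*|-\tau|\le||F^*|^2-\tau^2|/\tau$, this and (10) prove (a).

For (b), Gaussian integration by parts gives $\mathbb E[F^*\varphi(F^*)]=\mathbb E[V\varphi'(F^*)]$, where $V=\sum(2\lambda_kg_k+\beta_k)(\lambda_kg_k+\beta_k)$. Stein's bound [16, Theorem 5.1.3] states that the Wasserstein distance from $F^*$ to $\mathcal N(0,\tau^2)$ is at most $\mathbb E|V-\tau^2|/\tau$. Here
$$\operatorname{var}V=8\sum\lambda_k^4+9\sum\lambda_k^2\beta_k^2\le C\rho^2\tau^2.$$
Together with (10), this proves (b).

For (c), a Gaussian $\xi$ satisfies $\mathbb Ee^{-t|\xi|^2}\le(1+2t)^{-1/2}$. Taking $t=1/(2\eta^2)$ gives $\Pr(|\xi|\le\eta)\le\sqrt e\,\eta$. The general case follows from the replacement bound with $\varphi(x)=(2\eta-x)_+$. ∎

### B. Proof of Lemma 1

We first show that stationarity spreads every Fourier sum over many innovations. For a set $\mathcal I$ of $n\le M_j$ consecutive integers, put
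$$q_s(j,\mathcal I,\lambda)=\Big\|\sum_{t\in\mathcal I}e^{-\mathrm it\lambda}\Psi_{j,t-s}\Big\|_F^2 .$$
We claim that
$$\sum_sq_s(j,\mathcal I,\lambda)^2\le Cn\|\Gamma_j\|^2. \tag{11}$$

Let $\phi(x)=\|\sum_k\Psi_{j,k}e^{-\mathrm ikx}\|_F^2$ and $\mathcal D(x)=|\sum_{t\le n}e^{\mathrm itx}|$. The matrix sequence defining $q_s$ has a Fourier transform of norm $\mathcal D(x-\lambda)\phi(x)^{1/2}$. By Parseval's identity, for every $\lambda$,
$$\frac1{2\pi}\int\mathcal D(x-\lambda)^2\phi(x)\,dx\le\mathbb E\Big|\sum_{t\in\mathcal I}e^{-\mathrm it\lambda}W_{j,t}\Big|^2\le n\|\Gamma_j\|.$$
So the average of $\phi$ over any arc of length $1/n$ is at most $C\|\Gamma_j\|$. Also $\mathcal D(x)\le Cn/(1+n|x|)$ for $|x|\le\pi$. Jensen's inequality on each arc gives
$$\int\mathcal D(x-\lambda)^{4/3}\phi(x)^{2/3}dx\le Cn^{1/3}\|\Gamma_j\|^{2/3}.$$
The Hausdorff–Young inequality bounds the $\ell^4$ norm of a Hilbert-valued sequence by the $L^{4/3}$ norm of its transform. This proves (11).

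Next, let $\Gamma_j^\triangle$ have entries $(1-|t-t'|/M_j)(\Gamma_j)_{tt'}$. The matrix $(1-2|t-t'|/M_j)_{t,t'}$ is positive semidefinite, being the second moment matrix of $\operatorname{sign}(t-\xi)$ for $\xi$ uniform on $(0,M_j)$. The Schur product theorem gives $\Gamma_j\preceq2\Gamma_j^\triangle$.

Moreover, $\Gamma_j^\triangle$ is a principal submatrix of a circulant matrix of order $2M_j$ with eigenvalues $\mathbb E|d_j(\pi k/M_j)|^2$. Hence some grid point $\lambda_j$ satisfies
$$\|\Gamma_j\|/2\le\mathbb E|d_j(\lambda_j)|^2\le\|\Gamma_j\|.$$

Stack the real and imaginary parts of the vectors $(\omega_j/N_j)^{1/2}d_j(\lambda_j)$ into $\xi$. Then $|\xi|^2\le\ell^\circ$ and $\ell/2\le\mathbb E|\xi|^2\le\ell$. By (11) and the triangle inequality, $q_s=\mathbb E|\Pi_s\xi|^2$ satisfies $(\sum q_s^2)^{1/2}\le C\ell/\sqrt T$. Cauchy–Schwarz gives $\sum q_s^{3/2}\le C\ell^{3/2}/\sqrt T$. By Lemma 5(c),
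$$\Pr(\ell^\circ<\delta^2\ell)\le C\delta+CT^{-1/6}/\delta\le C\delta,$$
since $T\ge K^2=\delta^{-20}$. ∎

### C. Proof of Lemma 2

*Kernels.* Fix unit vectors $u,v$, and write $U_{j,t}=u^\top W_{j,t}$ and $V_{j,t}=v^\top W_{j,t}$. Let $\mathcal U$ be the operator into $\mathbb H$ with columns $(\omega_j/N_j)^{1/2}U_{j,t}$, $t\le N_j$, and define $\mathcal V$ likewise. Let $\mathcal T$ be the unitary time shift on $\mathbb H$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. This gives the first bound below, and stationarity gives the second:
$$\Big\|\sum_{u\in\{e_l\}}\mathcal U^*\mathcal U\Big\|\le\ell,\qquad \|\Pi_s\mathcal T^h\mathcal U\|_F^2\le\sum_j\frac{\omega_j}{N_j}\operatorname{var}U_{j,0}\le\frac1N. \tag{12}$$
The first sum is the same for every orthonormal basis, so also $\|\mathcal U\|^2\le\ell$.

Let $x\in[-1,1]^K$ and $\chi=|x|^2/K$. Let $\mathsf X$ be the diagonal matrix with entry $x_k$ on each $\mathcal B_{j,k}$, so that $\|\mathcal V\mathsf X\|_F^2=\chi$. The form $F_h(x)=x^\top\{y(h)-\mathbb Ey(h)\}$ has kernel
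$$B_h=\tfrac12(\mathcal T^hB+B\mathcal T^{-h}),\qquad B=\tfrac12(\mathcal U\mathsf X\mathcal V^*+\mathcal V\mathsf X\mathcal U^*).$$
Put $\varsigma(x)^2=2\|B\|_F^2$. From (12),
$$\|B_h\|\le\ell,\qquad \|B_h\|_F\le\|B\|_F,\qquad \sum_{u\in\{e_l\}}\|B\|_F^2\le\ell\chi,$$
$$\|\Pi_sB_h\|_F^2\le\frac\ell N,\qquad \|(B_h)_{[s]}\|_*\le\frac1N,\qquad \sum_s\|(B_h)_{[s]}\|_*^2\le\frac\chi N .$$
Using (8) and $p/N\le6\ell$, we obtain
$$|\operatorname{var}F_0(x)-\varsigma(x)^2|\le\frac{\kappa_0\chi}N,\qquad \sum_{u\in\{e_l\}}\operatorname{var}F_h(x)\le C\ell\chi, \tag{13}$$
$$\iota(B_h)\le C\{\ell^{1/3}\varsigma(x)^{2/3}+N^{-2/3}\}\le C\ell^{2/3}. \tag{14}$$

*Parts (a) and (b).* Take $h=0$ and $x=(1,\dots,1)$. Then (13), (14) and Lemma 5(b) give (b) and the first bound in (a). This argument is unchanged with $M_j$ in place of $N_j$, which proves the statement for $\widehat A$.

All coordinates of $\mathbb Ey(h)$ are equal, so means affect only $P$. A spectral measure matrix is dominated by its trace times the identity. The covariance matrix of $M_j$ consecutive vectors $W_{j,t}$ therefore has norm at most $\|\Gamma_j\|$. Over at most $M_j$ consecutive lags, it follows that
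$$\sum_h|\mathbb E\,W_{j,h}V_{j,0}|^2\le\|\Gamma_j\|\operatorname{var}V_{j,0}.$$
The triangle and Cauchy–Schwarz inequalities over $j$ give $\sum_l\sum_{m<h\le(K+1)m}\mu_h(e_l,v)^2\le T\ell$. With (13) and $T/m\le9K^2$, this completes (a).

*Shifted forms.* Fix a window $\mathcal H_i$ and put $F(x)=\sqrt{2/m}\,(F_h(x))_{h\in\mathcal H_i}$. Let $\Omega$ be its covariance matrix, and let $\Omega_g$ be this matrix for Gaussian innovations.

If $t$ and $t'$ each range over at most $M_j$ consecutive integers, then
$$\Big\|\sum_{t,t'}\Theta_{tt'}U_{j,t}\otimes V_{j,t'}\Big\|_F\le\|\Gamma_j\|\|\Theta\|_F .$$
The maps $(t,h)\mapsto(t+h,t)$ and $(t,h)\mapsto(t+h,t-h)$ are injective. Summing over levels gives, for every vector $\theta$ indexed by $\mathcal H_i$,
$$\Big\|\sum_h\theta_h\mathcal T^hB\Big\|_F\le\sqrt T\ell|\theta|,\qquad \Big\|\sum_h\theta_h\mathcal T^hB\mathcal T^h\Big\|_F\le\sqrt T\ell|\theta|. \tag{15}$$
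The first inequality gives $\|\Omega_g\|\le CK^2\ell^2$. Also,
$$\operatorname{tr}\Omega_g=\frac4m\sum_h\|B_h\|_F^2=\varsigma(x)^2+2\Big\langle\frac1m\sum_h\mathcal T^hB\mathcal T^h,B\Big\rangle .$$
The second inequality in (15) thus gives $|\sqrt{\operatorname{tr}\Omega_g}-\varsigma(x)|\le CK\ell$.

The matrices $\Omega$ and $\Omega_g$ differ only through $F(x)^d$. For one level and one block, Parseval's identity gives
$$\sum_{h\in\mathcal H_i}\Big(\sum_{t\in\mathcal B_{j,k}}\Pi_sU_{j,t+h}\,\Pi_sV_{j,t}\Big)^2\le\frac1{2\pi}\int\Big|\sum_{t\le M_j}e^{-\mathrm it\lambda}\Pi_sU_{j,t}\Big|^2\Big|\sum_{t\in\mathcal B_{j,k}}e^{-\mathrm it\lambda}\Pi_sV_{j,t}\Big|^2d\lambda .$$
By the moment bound in (L), the integrand has expectation at most $Cq_s(j,\{1,\dots,M_j\},\lambda)\,q_s(j,\mathcal B_{j,k},\lambda)$. By (11), the sum over $s$ is at most $CT\|\Gamma_j\|^2$. Independence over $s$ and the triangle inequality over $j$ and $k$ yield
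$$\mathbb E|F(x)^d|^2\le CK^2(T/m)\ell^2\le CK^4\ell^2$$
under either innovation law. Consequently,
$$\|\Omega\|^{1/2}+|\sqrt{\operatorname{tr}\Omega}-\varsigma(x)|\le CK^2\ell. \tag{16}$$

*Part (c).* Take $(u,v)=(b_0,c_0)$ and $x=(1,\dots,1)$. Lemma 5(a), (14) and (16) give $\mathbb E||F(x)|-\varsigma|\le C\mathcal E$. The $i$-th term of $P$ is $|F(x)+\mu|$ for a deterministic vector $\mu$ with $|\mu|\le\bar\mu$. If $\theta$ is a unit vector parallel to $\mu$, then
$$|F(x)|-|\theta^\top F(x)|\le|F(x)+\mu|\le|F(x)|+\bar\mu .$$
Since $\mathbb E|\theta^\top F(x)|\le\|\Omega\|^{1/2}$, averaging over $i$ proves (c).

*Part (d).* Let $x_1,\dots,x_{K-1}$ be an orthonormal basis of the vectors with sum zero. Then $D$ is the norm of $(F_0(x_k))_k$. Likewise, $Q$ is the norm of the stacked vectors $F(x_k)$ for the window $\mathcal H_1$. Put
$$\tau_1^2=\sum_k\operatorname{var}F_0(x_k),\qquad \tau_2^2=\sum_k\varsigma(x_k)^2 .$$
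Their stated properties follow from (13), which also bounds the covariance norm of $(F_0(x_k))_k$ by $C\ell/K$. Lemma 5(a), (14) and (16) give
$$\mathbb E|D-\tau_1|\le C(\sqrt{\ell/K}+\sqrt K\ell^{2/3}),\qquad \mathbb E|Q-\tau_2|\le C(K^{5/2}\ell+\sqrt K\ell^{2/3}).$$
Both bounds are at most $C\sqrt{\ell/K}$ when $\ell\le K^{-6}$. ∎

### D. Proof of Lemma 3

Put $g_j=g(2^{-j})$, $r_j=L_j/T$ and $x=L_j\lambda$. The Haar squared gain is
$$|H_j(\lambda)|^2=\frac{4\sin^4(x/4)}{L_j^2\sin^2(\lambda/2)}\le\min(1,Cx^2,Cx^{-2}).$$
Its derivative in $\lambda$ is at most $CL_j\min(x,x^{-2})$ in absolute value. For $x\le2$, the squared gain is within 20% of $x^2/16$. By the monotonicity in (R),
$$|H_j|^2g\le Cg_j\min(1,x^{-2}),\qquad |H_j|^2g\ge g_j/C\ \text{ for }1\le x\le2. \tag{17}$$
Thus $A_j\asymp(g_j/L_j)R$. Rescale $g$ and $R$ so that $\sum\omega_jg_j/L_j=1$. Then $f\asymp gI_p$ and $w_j\asymp\omega_jg_j/L_j$.

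*Variances.* The variance of a Gaussian quadratic form is monotone in the covariance matrix. Up to constants, we may therefore compute Gaussian variances with $f=gI_p$. Let $\gamma_{jk}$ be the wavelet cross-covariances for the scalar spectrum $g$. As $b_0\perp c_0$, the form $\sum\theta_{j,t}(b_0^\top W_{j,t})(c_0^\top W_{j,t})$ then has variance
$$\sum_{j,k,t,t'}\theta_{j,t}\theta_{k,t'}\gamma_{jk}(t-t')^2\le C\sum_{j,k}\frac{|\theta_j||\theta_k|g_jg_k}{\max(L_j,L_k)}\le C\sum_j\frac{|\theta_j|^2g_j^2}{L_j}. \tag{18}$$
We used Young's convolution inequality, Parseval's identity, (17) and the summability of $2^{-|j-k|/2}$.

Taking $\theta_{j,t}=\omega_j/M_j$ gives $\sigma_g^2\le C\bar L/T$. For the reverse bound, keep only the terms with $j=k$. By (17), $\gamma_{jj}(0)-\gamma_{jj}(h)\le Cg_j|h|/L_j^2$. Hence $\gamma_{jj}(h)\ge g_j/(CL_j)$ for $|h|\le L_j/C$, which gives $\sigma_g^2\ge\bar L/(CT)$.

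For $\widehat A-\widetilde A$, we have $|\theta_j|^2=\omega_j^2(N_j^{-1}-M_j^{-1})\le C\omega_j^2/(KT)$. Its Gaussian variance is at most $C\sigma_g^2/K$ by (18). In the notation of Appendix C for the full sample, it corresponds to a diagonal matrix with $\|\mathcal V\mathsf X\|_F^2\le C/K$. By (12), the correction in (8) is at most $C/(KT)\le C\sigma_g^2/K$.

*Leverage.* By Cauchy–Schwarz,
$$\sum_jw_jr_j\le C\sigma_gr_J^{1/2},\qquad \sum_jw_jr_j^{3/4}\le C\sigma_gr_J^{1/4}. \tag{19}$$
Since $\|\Gamma_j\|\le Cpg_j$, the first inequality gives $\ell\le C\zeta\sigma_g$.

Let $v_j(\lambda)$ be the expected level-$j$ periodogram for the scalar spectrum $g$. It is at most $Cg_j$, and its sum over the $2M_j$ grid points is at most $Cg_j/r_j$. Consider the form $F_\lambda=|d_j(\lambda)|^2-\mathbb E|d_j(\lambda)|^2$. Its kernel is positive semidefinite, has rank at most $2p$ and has norm at most $Cv_j(\lambda)$. By (9) and (11),
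$$\|F^o_\lambda\|_4\le C\sqrt p\,v_j(\lambda),\qquad \|F_\lambda^d\|_2^2\le C\|\Gamma_j\|^2/M_j .$$
Bound the two maxima over the grid by the $\ell^4$ and $\ell^2$ norms, respectively. This gives
$$\mathbb E\max_\lambda|d_j(\lambda)|^2\le Cg_j(p+\sqrt p\,r_j^{-1/4}).$$
By (19), $\mathbb E\ell^\circ\le C(\zeta+\sqrt\zeta)\sigma_g$.

*Means.* The function $|H_j|^2b_0^\top fc_0$ is bounded by $Cg_j$. Its derivative is bounded by $Cg_j/\lambda$ for $x\le1$, and by $Cg_jL_jx^{-2}$ for $x\ge1$. Bound its integral over $(0,1/T)$ directly and integrate by parts over $(1/T,\pi)$. For $1\le|h|\le T$, its $h$-th Fourier coefficient is then at most $Cg_j\log(e/r_j)/|h|$. Therefore, by (19),
$$\bar\mu\le C\frac Tm\sum_jw_jr_j\log(e/r_j)\le CK^2\sqrt\zeta\,\sigma_g .\qquad ∎$$

### E. Proof of Lemma 4

For a centered scalar causal process, put $\Theta(U)=\sum_{t\ge0}\|U_t-U_t^*\|_4$. Let $\mathcal P_s$ be the martingale difference projection at time $s$. For $r\ge2$, $\|\mathcal P_0U_t\|_r\le\|U_t-U_t^*\|_r$ [17, Theorem 1].

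The expansion $U_t=\sum_{k\ge0}\mathcal P_{t-k}U_t$ shows that $\|U_0\|_4\le\Theta(U)$ and that covariances are absolutely summable. Applied to products, it gives, uniformly in $h$,
$$\Big\|\sum_t\theta_t(U_tV_{t+h}-\mathbb EU_tV_{t+h})\Big\|_2\le2|\theta|\,\Theta(U)\Theta(V). \tag{20}$$
In particular, $\widehat A-A_0=O_{\rm p}(T^{-1/2})$ and $\widetilde A-\widehat A=O_{\rm p}\{(KT)^{-1/2}\}$.

Martingale differences in $\mathbb R^d$ satisfy
$$\mathbb E\Big|\sum_t\xi_t\Big|_\infty^2\le C\log(2d)\sum_t\mathbb E|\xi_t|_\infty^2,$$
by the 2-smoothness of $\ell^r$ with $r\asymp\log(2d)$ [18]. For each $k$, apply this to the real and imaginary parts of $e^{-\mathrm it\lambda}\mathcal P_{t-k}U_t$, with $\lambda$ on the grid. Summing over $k$ gives $\hat\ell=O_{\rm p}(\log T/T)$.

For fixed $u,v$, removing the means from $y(h)$ changes $P$ by at most
$$\frac{\sqrt2}{K\sqrt m}\sum_{h>m}|\mu_h(u,v)|=o(T^{-1/2}).$$
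It leaves $D$ and $Q$ unchanged. By (20), all three statistics are $O_{\rm p}(T^{-1/2})$. Bilinearity and consistency then allow us to replace $(\tilde b,\tilde c)$ by $(b_0,c_0)$.

We may also assume that $U_{j,t}=b_0^\top W_{j,t}$ and $V_{j,t}=c_0^\top W_{j,t}$ are bounded, centered functions of $(\epsilon_{t-q},\dots,\epsilon_t)$, for a fixed $q$. Conditioning on these variables approximates a process in the norm $\Theta$, by dominated convergence. Truncating and centering then approximates the result. By (20), a small error in $\Theta$ changes $\sqrt T$ times each centered statistic by a uniformly small amount in $L^2$.

The same approximation and the central limit theorem for finitely dependent sequences show that $\sqrt Tb_0^\top\widehat Ac_0$ is asymptotically normal with variance $\lim T\sigma_0^2$. By (2), this limit is $a^\top\Sigma a$.

Consider now the approximating processes. Block boundaries at different levels differ by $O(K)=o(n_J)$. For large $T$, the variables $\sqrt{TK}\{y_k(0)-\mathbb Ey_k(0)\}$ are therefore 1-dependent. They have bounded fourth moments, and their variances tend uniformly to $\lim T\sigma_0^2$. Hence $TD^2$ converges to this limit.

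Put $\xi_{j,t}(h)=\frac12(U_{j,t}V_{j,t+h}+U_{j,t+h}V_{j,t})$. For $h,h'>2q$, the covariance of $\xi_{j,t}(h)$ and $\xi_{k,t'}(h')$ vanishes unless $|t-t'|\le q$ and $|h-h'|\le2q$. Otherwise the earliest or the latest factor is independent of the other three. When $h=h'$, the covariance is a function $\varrho_{jk}(t-t')$ that does not depend on $h$. Let
$$v_\infty=2\sum_{j,k,t}\omega_j\omega_k\varrho_{jk}(t).$$

Let $Y_h$ be either $\sqrt T\sum_ky_k(h)$ or $\sqrt{TK}\,y_k(h)$. Uniformly in $k$ and $h>m$, we have $2\mathbb EY_h^2\to v_\infty$. The variables $Y_h$ and $Y_{h'}$ are uncorrelated for $|h-h'|>2q$. Their joint fourth cumulants are $O(1/n_J)$, because their summands are bounded and have a dependency graph of bounded degree. It follows that
$$\frac2m\sum_{h\in\mathcal H_i}Y_h^2\to v_\infty$$
in $L^2$, uniformly in $i$ and $k$. Thus $TP^2$ and $TQ^2$ both converge to $v_\infty$, which completes the proof. ∎
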